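# Exact power laws for the hybrid stochastic Newton algorithm with noiseless labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid stochastic Newton algorithm of Bercu, Fredes and Gbaguidi when the labels are given by a halfspace, without noise and without margin. The logistic risk then has no minimizer, and the two weights of the algorithm determine its rates of convergence. Under conditions on the covariates near the separating hyperplane, we prove that the iterates align almost surely with the true direction, from any starting point. We then establish exact almost sure power laws for the risk and the classification error. Their exponents are explicit and do not depend on the dimension. For the standard stochastic Newton algorithm, they are $1/5$ and $(9-\sqrt{17})/10$. For all other weights, they involve $\log 2$ and $\zeta(3)$.

**Keywords:** stochastic Newton algorithm; logistic regression; separable data; almost sure convergence; power laws.

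## 1. Introduction

We consider the minimization over $\mathbb R^d$, $d\ge2$, of the logistic risk
$$G(h)=\mathbb E\big[\log(1+\exp(h^T\Phi))-Yh^T\Phi\big]$$
from independent copies $(\Phi_n,Y_n)$ of $(\Phi,Y)$. Bercu, Fredes and Gbaguidi [1] proposed a stochastic Newton algorithm whose matrix gives weight $\alpha$ to the observed Hessians and weight $\beta$ to the outer products of the observed gradients. In the logistic model, these two ingredients have the same mean at the true parameter $\theta$. Accordingly, the limit theorems of [1] are the same for all admissible weights with $\alpha+\beta=1$.

We ask what the algorithm does when the labels are noiseless, that is,
$$Y=\mathbf 1_{\{u^T\Phi>0\}}\tag{1}$$
for a unit vector $u$. This is the limit of the logistic model with $\theta=tu$ as $t\to\infty$. The infimum of $G$ is zero and is not attained, so the identity behind the algorithm is no longer available. Besides $G$, we follow the classification error
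$$\mathcal E(h)=\mathbb P\big((2Y-1)h^T\Phi\le0\big).$$

The analyses of stochastic Newton algorithms in [1, 2, 3] require a finite minimizer, and that of the online Newton step [4] requires a bounded domain. Work on the implicit bias of gradient methods, starting with Soudry et al. [5], concerns finite separable samples, which have a positive margin.

The closest results come from the study of scaling laws. Liu et al. [6] derived the exponent $1/3$ for the risk along the gradient flow, under the ansatz that the iterate is aligned with the target. Kühn, Thelge and Rosenow [7] treated stochastic gradient descent with Gaussian covariates in a high-dimensional limit. For steps decaying with exponent $0\le\omega<1$, they obtained the exponents $(1-\omega)/3$ for the risk and $(2+\omega)/6$ for the error. Their boundary layer expansion contains the Gaussian form of part of our Lemma A.1. Lee et al. [8] added the preconditioner of the optimizer to this picture. To our knowledge, no limit theorem is known for a stochastic Newton recursion under (1).

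Our contribution is to prove such theorems for the unmodified algorithm in fixed dimension. The main obstacle is that the Newton matrix remembers past misalignments and reinjects them as the norm of the iterate grows. We isolate this memory in one vector and build a Lyapunov function for the pair formed by the iterate and its memory. The same memory turns out to dominate the sampling noise, and it sets the rate of the classification error.

Section 2 presents the algorithm and the assumptions, Section 3 the main results, and Section 4 some examples. Section 5 concludes, and all proofs are in the appendices.

## 2. The hybrid algorithm with noiseless labels

Let $\alpha,\beta\ge0$ with $\alpha+\beta=1$. Starting from any $\widehat\theta_0\in\mathbb R^d$ and $S_0=I_d$, the algorithm is
$$
\begin{aligned}
P_{n+1}&=\big(1+\exp(-\widehat\theta_n^T\Phi_{n+1})\big)^{-1},\\
S_{n+1}&=S_n+\big(\alpha P_{n+1}(1-P_{n+1})+\beta(P_{n+1}-Y_{n+1})^2\big)\Phi_{n+1}\Phi_{n+1}^T,\\
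\widehat\theta_{n+1}&=\widehat\theta_n-S_{n+1}^{-1}\Phi_{n+1}(P_{n+1}-Y_{n+1}).
\end{aligned}
$$
The case $\beta=0$ is the untruncated stochastic Newton algorithm, and $\beta=1$ is the online Newton step without projection.

**Assumption 2.1.** The vector $\Phi$ is bounded and (1) holds.

**Assumption 2.2.** There is a linear map $B:\mathbb R^d\to\mathbb R^{d-1}$ such that $x\mapsto(u^Tx,Bx)$ is invertible and, near $t=0$, the law of $(u^T\Phi,B\Phi)$ has the form $dt\,\nu_t(dz)$. The matrix $\int zz^Td\nu_0$ is positive definite and, for some vector $z_0$,
$$\|\nu_t-\nu_0\|_{TV}=O(|t|),\qquad \int z\,d(\nu_t-\nu_{-t})=tz_0+O(t^2).$$

This is a smoothness condition near the separating hyperplane. Let $f_0>0$ be the mass of $\nu_0$, which is the density of $u^T\Phi$ at zero. Draw a vector from $\nu_0/f_0$, multiply it by an independent fair sign, and transform it linearly so that its covariance is the identity. We denote the result by $\xi$.

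**Assumption 2.3.** Either $\beta=0$, or the law of $\xi$ is invariant under orthogonal transformations and $\beta\,\mathbb E[\xi_1^4]\le5$.

The invariance is automatic when $d=2$.

The weights enter the results through
$$a=\alpha+(2\log2-1)\beta,\qquad b=\alpha+\Big(\frac{9\zeta(3)}{\pi^2}-1\Big)\beta,$$
which satisfy $0<b\le a\le1$. The quadratic polynomial
$$(2+2b-ax)(1+2b-x)-2a(1+b)\tag{2}$$
is positive at $x=0$ and negative at $x=1+b$. Let $\mu\in(0,1+b)$ be its smaller root, and set
$$\gamma=\frac1{3+2b},\qquad \chi=\frac{1+\mu}{3+2b}.$$

## 3. Main results

Assumptions 2.1–2.3 are in force throughout. Our first result states that the iterates go to infinity while their distance to the line $\mathbb Ru$ tends to zero.

**Theorem 3.1.** *Almost surely,*
$$u^T\widehat\theta_n\longrightarrow+\infty,\qquad \widehat\theta_n-(u^T\widehat\theta_n)u\longrightarrow0 .$$

*Proof.* See Appendix A.

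Next, we give the exact behavior of the norm and of the risk.

**Theorem 3.2.** *There is a random variable $R$ such that, almost surely, $0<R<\infty$ and*
$$\frac{\|\widehat\theta_n\|}{n^\gamma}\longrightarrow R,\qquad n^\gamma G(\widehat\theta_n)\longrightarrow\frac{\pi^2f_0}{6R}.$$

*Proof.* See Appendix B.

The cumulative excess risk is therefore of exact order $n^{1-\gamma}$, instead of the $(d/2)\log n$ of [1]. The exponent $\gamma$ increases strictly with $\beta$ and stays below $1/3$. Our last result concerns the direction of the iterates.

**Theorem 3.3.** *There are a random vector $W$ and a random variable $L$ such that, almost surely, $W\ne0$, $0<L<\infty$ and*
$$n^{\gamma\mu}\big(\widehat\theta_n-(u^T\widehat\theta_n)u\big)\longrightarrow W,\qquad n^{\chi}\,\mathcal E(\widehat\theta_n)\longrightarrow L.$$
*Moreover, the number of prediction mistakes up to time $n$ is almost surely equivalent to $Ln^{1-\chi}/(1-\chi)$.*

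*Proof.* See Appendix C.

The central limit theorem of [1] is thus replaced by an almost sure limit, and the iterates approach the true line from one fixed random side. This resembles the superdiffusive regime of the elephant random walk [9].

## 4. Examples

The assumptions hold in the following situations.

* **Ellipsoids.** If $\Phi$ is uniform on a centered ellipsoid, then $\xi$ is uniform on a ball and $\mathbb E[\xi_1^4]=3(d+1)/(d+3)$. The results hold for all $d$, $u$ and $\beta$.
* **Polytopes.** Let $\Phi$ be uniform on a convex polytope whose interior meets $u^\perp$, such as the cube used in [1] when $u$ has entries of both signs. The sections vary in a Lipschitz way and their moments are piecewise polynomial, so the results hold for $\beta=0$. If $d=2$, then $\nu_0$ is uniform on an interval, $\mathbb E[\xi^4]\le4$, and they hold for all $\beta$.
* **Thresholds.** Let $\Phi=(1,\Phi')$, where $\Phi'$ is a bounded scalar with a positive $C^2$ density near the threshold. Then $\xi=\pm1$, and the results hold for all $\beta$.

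| Algorithm | $\beta$ | Risk exponent $\gamma$ | Error exponent $\chi$ |
|---|---|---|---|
| Stochastic Newton | $0$ | $1/5$ | $(9-\sqrt{17})/10\approx0.488$ |
| Equal weights | $1/2$ | $\approx0.244$ | $\approx0.527$ |
| Online Newton step | $1$ | $\pi^2/(\pi^2+18\zeta(3))\approx0.313$ | $\approx0.547$ |

In the last two rows, the error exponent exceeds $1/2$. In the setting of [7], polynomially decreasing steps only approach $1/2$, and they do so while the risk exponent tends to zero.

## 5. Conclusion

With noiseless labels, the hybrid algorithm still finds the separating direction, but its rates depend on the weights. The online Newton step is polynomially faster than the standard stochastic Newton algorithm, for both the risk and the error.

Assumption 2.3 is needed only for the global convergence in Appendix A, and the local analysis does not use it. For $\beta>0$, we have not settled global convergence without this assumption. In particular, the cube in dimension $d\ge3$ remains open for $\beta>0$.

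## Appendix A. Proof of Theorem 3.1

### A.1. Notation and tools

We compose $B$ with the linear map used to standardize $\xi$, and set
$$X=(T,Z)=(2Y-1)(f_0u^T\Phi,B\Phi).$$
Then $T>0$ and $|X|\le D$ for a constant $D$. On an interval $0<t<t_0$, the law of $X$ is $dt\,\bar\nu_t(dz)$ where, for some vector $\varpi$,
$$\|\bar\nu_t-2\mathcal L(\xi)\|_{TV}=O(t),\qquad \int(z-t\varpi)\,\bar\nu_t(dz)=O(t^2).\tag{3}$$

Write $\widehat\theta_n=\rho_nf_0u+B^Tw_n$ and $h_n=(\rho_n,w_n)$, and express $G$, $\mathcal E$ and $S_n$ in these coordinates. Let
$$l(t)=\log(1+e^{-t}),\qquad r(t)=\frac1{1+e^t},\qquad c=\alpha r(1-r)+\beta r^2 .$$
We usually omit the index $n$. We write $\Delta$ for the increment from $n$ to $n+1$, and $\mathbb E_n$ for the integral over the new observation $X$. With $r$ and $c$ evaluated at $m=h^TX$, the algorithm reads
$$\Delta S=cXX^T,\qquad \Delta h=rS_{n+1}^{-1}X=\frac{rS^{-1}X}{1+cX^TS^{-1}X}.\tag{4}$$
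In particular, the steps are bounded. We have $G(h)=\mathbb E[l(m)]$, and we set
$$g=(g_1,g_2)=\mathbb E[rX]=-\nabla G,\qquad C=\mathbb E[cXX^T],$$
where the block indices $1$ and $2$ refer to $T$ and $Z$.

Along the algorithm, estimates hold almost surely. The constants in $O$, $\lesssim$ and $\asymp$ may depend on the trajectory, but not on $n$. We use two classical results.

**(RS)** [10] Suppose that nonnegative adapted sequences satisfy $\mathbb E_n\Delta U\le\varepsilon_n(1+U_n)-B_n$. On the event $\{\sum\varepsilon_n<\infty\}$, $U_n$ has a finite limit and $\sum B_n<\infty$. Random constants and a random starting index are harmless: replace $B_n$ by $B_n/j$ for each integer $j$, and take the smallest admissible $\varepsilon_n$.

**(SL)** [11] A locally square-integrable martingale with bracket $\langle M\rangle_n$ converges where the bracket is bounded, and it is $O(1+\langle M\rangle_n^{2/3})$. In particular, a sum of bounded nonnegative adapted variables and its compensator are either both bounded or equivalent.

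### A.2. The boundary layer

Let $\kappa=\pi^2/3$, and let $\psi$ be the even function with
$$\psi(0)=b\kappa/2,\qquad \psi''(s)=a+2\beta\log\cosh(s/2).$$
Define
$$F=\kappa+|w|^2,\qquad \Psi(w)=\mathbb E[\psi(w^T\xi)],\qquad \delta=\frac{1+|w|}{1+|h|}.$$

**Lemma A.1.** *Uniformly for $\rho\ge1+|w|$,*
$$G=\frac F{2\rho}(1+O(\delta)),\qquad g_1=\frac F{2\rho^2}(1+O(\delta)),\qquad g_2=-\frac w\rho+O(\delta^2),\tag{5}$$
$$C_{11}=\frac{2\Psi}{\rho^3}+O(\delta^4),\qquad C_{21}=-\frac{\nabla\Psi}{\rho^2}+O(\delta^3),\qquad C_{22}=\frac{\nabla^2\Psi}\rho+O(\delta^2).\tag{6}$$
*On each set $\{G\le K\}$, we have $\rho\to+\infty$ and $\delta\to0$ as $|h|\to\infty$, and*
$$g_1\asymp\delta^2,\qquad \mathbb E[r]\asymp\delta,\qquad \mathbb E[e^{-|m|/2}]\lesssim(1+|h|)^{-1}.\tag{7}$$
*On the same set, intersected with any $\{|w|\le K'\}$ if $\beta=0$,*
$$C\asymp\mathbb E[rXX^T]\asymp\operatorname{diag}(\delta^3,\delta I).\tag{8}$$

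*Proof.* Consider $\mathbb E[\phi(m)T^jP(Z)]$, where $j\le2$, $P$ is a monomial and $|\phi(m)|\lesssim\min(1,e^{-m/2})$. Replace the law of $X$ by the flat measure $2\,dt\otimes\mathcal L(\xi)$ on $t>0$. By (3), the error is at most a constant times
$$\int_0^\infty t^{j+1}\min\big(1,e^{(D|w|-\rho t)/2}\big)dt+\min\big(1,e^{(D|w|-\rho t_0)/2}\big)=O(\delta^{j+2}).$$
For $\phi=l$, there is an additional factor $1+|w|$.

The integral of $\phi(m)$ against the flat measure is $\rho^{-1}\mathbb E[\phi^\sharp(w^T\xi)]$, where
$$\phi^\sharp(s)=\int_s^\infty\phi+\int_{-s}^\infty\phi,\qquad (\phi^\sharp)''=(\phi'')^\sharp.$$
We have $(r(1-r))^\sharp=1$ and $r^\sharp(s)=2\log(2\cosh(s/2))$, as well as
$$\int_0^\infty t^2r(1-r)\,dt=\frac{\pi^2}6,\qquad\int_0^\infty t^2r\,dt=\frac32\zeta(3).$$
Hence $l^\sharp(s)=(\kappa+s^2)/2$. Since $c=(\alpha-\beta)r(1-r)+\beta r$, the function $\phi(s)=\int_s^\infty(t-s)c(t)dt$ satisfies $\phi''=c$ and $\phi^\sharp=\psi$. For the flat measure, we therefore have $G=F/(2\rho)$ and $C=\nabla_h^2(\Psi/\rho)$. This proves (5) and (6).

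For every unit vector $e\ne(1,0)$, the symmetry and nondegeneracy of $\xi$ give $\mathbb E[(e^TX)_-]>0$. As $G(h)\ge\mathbb E[(h^TX)_-]$, it follows that $h/|h|\to(1,0)$ at infinity on $\{G\le K\}$.

The bounds (7) and (8) are clear on compact sets, so we may take $\delta$ small. Then (7) and the upper bounds in (8) follow from the replacement above, using $c\le r$ and $\delta^2\lesssim G/\rho$.

For the lower bound in (8), note that
$$\int_0^\eta(x_1t+x_2^Tz)^2dt\gtrsim\eta^3x_1^2+\eta(x_2^Tz)^2.$$
If $|w|\le K'$, we use the region $t<1/\rho$, on which $c$ is bounded below. If $\beta>0$, invariance provides $\eta_0>0$ such that $\mathbb E[\xi\xi^T\mathbf 1_{\{e^T\xi\le-\eta_0\}}]\ge I/4$ for all unit vectors $e$. We then use the region $t<\eta_0(1+|w|)/\rho$, $w^Tz\le-\eta_0|w|$, on which $c\ge\beta r(\eta_0)^2$. In both cases, the replacement error is $O(\delta)\operatorname{diag}(\delta^3,\delta I)$. ∎

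### A.3. A priori estimates

We decompose the Newton matrix as
$$S=\begin{pmatrix}A&-Ap^T\\-Ap&M+App^T\end{pmatrix},$$
and we define the *memory vector* $v=G(h)p$. We also set
$$\tau=\operatorname{Tr}S,\qquad e=g^TS^{-1}g,\qquad \epsilon=\operatorname{Tr}(S^{-2}C)+\frac{C_{11}}{A^2},\qquad\sigma_n=1+\sum_{k<n}\frac1{1+|h_k|}.$$
Since the steps are bounded, $\sigma_n\to\infty$.

**Lemma A.2.** *The sequence $G(h_n)$ converges, and $\sum(e_n+\epsilon_n)<\infty$.*

*Proof.* We use the telescoping trace of [1]. The Sherman–Morrison formula gives
$$\epsilon\lesssim-\mathbb E_n\Delta\big(\operatorname{Tr}S^{-1}+1/A\big)$$
with a deterministic constant, so $\sum\mathbb E[\epsilon_n]<\infty$. By (4),
$$\mathbb E_n\Delta h=S^{-1}g+O(\epsilon).\tag{9}$$
Let $H=\nabla^2G(h)$ and $\Sigma=\mathbb E[r^2XX^T]$. As $\log(r(1-r))$ is Lipschitz, $\nabla^2G\lesssim H$ along each step. Therefore
$$\mathbb E_n\Delta G\le-e+O\big(\epsilon+\operatorname{Tr}(S^{-1}HS^{-1}\Sigma)\big).$$
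Both $H$ and $\Sigma$ are bounded, and one of them is at most $2C$ because $C=\alpha H+\beta\Sigma$. The trace is thus $O(\epsilon)$, and (RS) applies. ∎

Each trajectory therefore stays in a set $\{G\le K\}$. We shall use the standard potential $V=h^TSh$ of second-order online methods [4, 12]. It satisfies
$$\Delta V=cm^2+2rm+r^2X^TS_{n+1}^{-1}X.\tag{10}$$

**Lemma A.3.** *We have $M\gtrsim\tau I$. Moreover, if $\beta=0$, then $\liminf(|w_n|+|v_n|)<\infty$.*

*Proof.* Let $\bar S_n=S_0+\sum_{k<n}C(h_k)$, with associated quantities $\bar A$, $\bar M$ and $\bar\tau$. The Schur complement is monotone and superadditive, since $x^TMx=\min_t(t,x)^TS(t,x)$. If $\beta>0$, then (8) gives $\bar M\gtrsim\bar\tau I$ and $\bar\tau\gtrsim\sigma$.

If $\beta=0$, then (10) gives $\Delta V\le O(e^{-|m|/2})-r$. Since $V\ge0$, (SL) and (7) yield $\sum_{k<n}\delta_k\lesssim\sigma_n$. By Markov's inequality, there is a finite random $K'$ such that
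$$\sigma'_n:=1+\sum_{k<n}\frac{\mathbf 1_{\{|w_k|\le K'\}}}{1+|h_k|}\ge\frac{\sigma_n}2.$$
Hence $\bar M\gtrsim\sigma I$ by (8), while $\bar\tau\lesssim\sigma$ by (7). In both cases, $\bar M\gtrsim\bar\tau I$ and $\bar\tau\to\infty$.

The entries of $S-\bar S$ are martingales. Their brackets are $O(\bar A)$ in the first row and column, and $O(\bar\tau)$ elsewhere. Thus $\tau\sim\bar\tau$, $A\asymp\bar A$ and $S_{22}=\bar S_{22}+o(\bar\tau)$.

If $\bar A\to\infty$, then $A\sim\bar A$ and $S_{21}=\bar S_{21}+o(\bar A)$, with $|\bar S_{21}|^2\le\bar A\bar\tau$. If $\bar A$ is bounded, then $S_{21}=\bar S_{21}+O(1)=o(\sqrt{\bar\tau})$, by the Cauchy–Schwarz inequality applied to the tails of the sums. Either way, $M=\bar M+o(\bar\tau)$, which proves the first claim.

Finally, let $\beta=0$. At times when $|w|\le K'$, we have $G\lesssim(1+|h|)^{-1}$ and $|v|^2\le G^2\tau/A$. Then (8) gives
$$\Delta\bar A/\bar A\gtrsim|v|^2\,\Delta\sigma'/\sigma'.$$
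If $|v|$ tended to infinity along these times, we would obtain $\bar A\gtrsim(\sigma')^2$. This contradicts $\bar A\le\bar\tau\lesssim\sigma'$. ∎

### A.4. A Lyapunov function

To first order, $w$ moves toward $v$, and $v$ moves toward $F\nabla\Psi/(4\Psi+F)$. The next lemma shows that this loop has gain less than one.

**Lemma A.4.** *There is $\lambda_0\in(0,1/72]$ such that, for all $w$,*
$$\frac{F\,\nabla\Psi}{4\Psi+F}=\vartheta(w)\,w\qquad\text{with}\qquad\vartheta(w)\in[\lambda_0,1-\lambda_0].$$

*Proof.* If $\beta=0$, then $\Psi=F/2$ and $\vartheta=1/3$. If $\beta>0$, then $\Psi$ is radial, so the identity holds with some $\vartheta>0$.

Write $\psi(s)=(b\kappa+as^2)/2+\beta\phi(s)$. The ratio $\phi''(s)/s^2$ decreases from $1/4$ on $(0,\infty)$. Hence $\phi'/s^3$ and $\phi/s^4$ decrease too, and
$$0\le s\phi'(s)\le\min\big(4\phi(s),s^4/12\big).$$
Put $J=\beta\,\mathbb E[s\phi'(s)]$ with $s=w^T\xi$. Then $w^T\nabla\Psi=a|w|^2+J$ and $4\Psi\ge2b\kappa+2a|w|^2+J$. It follows that
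$$|w|^2(4\Psi+F)-F\,w^T\nabla\Psi\ge\kappa(1+2b-a)|w|^2+(1+a)|w|^4-\kappa J.$$
By Assumption 2.3, $\kappa J\le(5\pi^2/36)|w|^4$. Since $5\pi^2/36<2\log2\le1+a$, we obtain $\vartheta<1$. Finally, $\vartheta$ is continuous, with limits $a/(1+2b)$ at zero and $3/4$ at infinity. ∎

Let $x=w-v$, and define
$$q(w,v,\lambda)=\frac{|v|^2}\lambda+\frac{|x|^2}{1-\lambda}=|w|^2+\frac{|v-\lambda w|^2}{\lambda(1-\lambda)},\qquad Q=\min_{\lambda_0\le\lambda\le1-\lambda_0}q .$$
Thus $Q\asymp|w|^2+|v|^2$. We also set
$$N=1+\sqrt Q,\qquad\omega=\min\Big(\frac1{(1+|h|)\tau},\frac1{(1+|h|)^3A}\Big).$$

**Lemma A.5.** *Fix $0<\eta<\eta'\le\infty$, with $\eta'<\infty$ if $\beta=0$. When $Q\le\eta'$, we have $\mathbb E_n(\Delta Q)^2\lesssim N^4\epsilon$. When $\eta\le Q\le\eta'$, we have, for some $c_0>0$,*
$$\mathbb E_n\Delta Q\le-c_0\,\omega+O\big(N^2(e+\epsilon)\big).\tag{11}$$

*Proof.* Suppose that $Q\le\eta'$. By (8), $\mathbb E_n|\Delta h|^2\lesssim\epsilon$. Since $r\le l$, the gradient and the Hessian of $G$ are $O(G)$ along each step. Together with (4), this gives
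$$\frac{\Delta G}G=-\frac{g^T\Delta h}G+O(|\Delta h|^2)=O(|\Delta h|),\qquad\Delta p=-\frac{cT(Z+Tp)}{A+cT^2}.\tag{12}$$
In particular, $G|\Delta p|\lesssim NcT/A$. Consequently,
$$|\Delta w|+|\Delta v|\lesssim N,\qquad\mathbb E_n\big[|\Delta w|^2+|\Delta v|^2\big]\lesssim N^2\epsilon,$$
which proves the first claim.

Put $y=g_2+g_1p$. Block inversion gives
$$S^{-1}g=\big(g_1/A+p^TM^{-1}y,\;M^{-1}y\big),\qquad e=g_1^2/A+y^TM^{-1}y.\tag{13}$$
From (9), (12) and (13), we obtain
$$
\begin{aligned}
\mathbb E_n\Delta w&=M^{-1}y+O(\epsilon),\\
\mathbb E_n\Delta v&=-\frac{y^TM^{-1}y}G\,v-\frac{GC_{21}+(C_{11}+g_1^2/G)v}A+O(N\epsilon).
\end{aligned}
$$
Let $\lambda$ be a minimizer in the definition of $Q$ at time $n$. Keeping it fixed for one step yields
$$\mathbb E_n\Delta Q\le\nabla_wq^T\,\mathbb E_n\Delta w+\nabla_vq^T\,\mathbb E_n\Delta v+O(N^2\epsilon).$$

When $h$ lies in a bounded set, $1/\tau\le1/A\lesssim e$. By Lemma A.3, both drifts are then $O(N(e+\epsilon))$. As $\omega\lesssim e$, (11) holds in that case.

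We may thus assume that $|h|$ is large, so that $\delta$ is as small as we wish. By (5), (6), Lemma A.4 and the bound $\delta^4/A\lesssim e$,
$$\rho g_2=-w+O(N\delta),\qquad\rho y=-x+O(N\delta),\tag{14}$$
$$\mathbb E_n\Delta v=\Gamma(\vartheta w-v)-\frac{y^TM^{-1}y}G\,v+O\big(N(e+\epsilon)\big),\qquad\Gamma=\frac{4\Psi+F}{2\rho^3A}.$$
We bound the three main contributions in turn.

*Motion of $w$.* We have $\nabla_wq=2x/(1-\lambda)$. By (14), Young's inequality and Lemma A.3,
$$\nabla_wq^TM^{-1}y\le-\tfrac32\rho\,y^TM^{-1}y+O\big(N^2\delta^2/(\rho\tau)\big).$$

*Motion of $v$ toward $\vartheta w$.* The function $q$ is jointly convex in $(v,\lambda)$, and $(\vartheta-\lambda)\partial_\lambda q\ge0$ by optimality of $\lambda$. Hence
$$\nabla_vq^T(\vartheta w-v)\le q(w,\vartheta w,\vartheta)-Q=|w|^2-Q\le-|v-\lambda w|^2.$$

*Shrinkage of $v$.* We have
$$-\nabla_vq^Tv\le2|v|\Big(\frac{|x|}{1-\lambda}-\frac{|v|}\lambda\Big).$$
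This is positive only if $\partial_\lambda q>0$, which forces $\lambda=\lambda_0$. In that case $|v|\le\lambda_0|x|/(1-\lambda_0)$ and $|x|\le2|w|$. So in all cases $-\nabla_vq^Tv\le9\lambda_0|w|^2\le\rho G/2$, where we used $F\le4\rho G$.

Adding these bounds and using $M\le\tau I$, we find
$$\mathbb E_n\Delta Q\le-\frac{|\rho y|^2}{\rho\tau}-\Gamma|v-\lambda w|^2+O\Big(N^2\Big(e+\epsilon+\frac{\delta^2}{\rho\tau}\Big)\Big).$$
As $Q\ge\eta$, both $|w|+|x|$ and $|x|+|v-\lambda w|$ are at least of order $N$. For small $\delta$, (14) then gives
$$\rho|g_2|+\rho|y|\gtrsim N,\qquad\rho|y|+|v-\lambda w|\gtrsim N.$$
The first bound implies $e\ge\max(|g|^2,|y|^2)/\tau\gtrsim\delta^2/\tau$, which absorbs the last error term. The second shows that the two negative terms add up to at most $-c_0\omega$. ∎

### A.5. End of the proof

Take $\eta=1/j$ for an integer $j\ge2$. Take $\eta'=j$ if $\beta=0$, and $\eta'=\infty$ otherwise. Let $\varphi$ be a $C^2$ function that vanishes on $[0,\eta]$ and has $\varphi'>0$ on $(\eta,\eta')$. We choose it constant on $[\eta',\infty)$ if $\beta=0$, and affine near infinity otherwise.

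As $\varphi''$ has compact support,
$$\Delta\varphi(Q)\le\varphi'(Q)\Delta Q+O\big((\Delta Q)^2/N^2\big).$$
Moreover, $\Delta\varphi(Q)\le0$ when $Q>\eta'$. Lemma A.5 therefore gives, at all times,
$$\mathbb E_n\Delta\varphi(Q)\le-c_0\varphi'(Q)\,\omega+O\big((1+\varphi(Q))(e+\epsilon)\big).$$
By (RS), $\varphi(Q_n)$ has a finite limit and
$$\sum\varphi'(Q_n)\,\omega_n<\infty.\tag{15}$$
Since $j$ is arbitrary, $Q_n$ has a limit. This limit is finite, by the choice of $\varphi$ if $\beta>0$ and by Lemma A.3 if $\beta=0$.

In particular, $w_n$ is bounded and $m$ is bounded below. Thus $c$ and $\Delta V$ are at most a constant times $e^{-|m|/2}$. By (7) and (SL),
$$\tau+V\lesssim\sigma,\qquad\rho^2A\le2V+2w^TS_{22}w\lesssim\sigma.\tag{16}$$
It follows that $\omega\gtrsim\Delta\sigma/\sigma$, which is not summable. Hence (15), for every $j$, forces $Q_n\to0$. This means that $w_n\to0$ and $v_n\to0$.

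Finally, $\sum g_1^2/A<\infty$ and $A\lesssim n$ imply that $\liminf\delta_n=0$. Since $G\asymp\delta$ for bounded $w$ and $G(h_n)$ converges, we obtain $\delta_n\to0$. Therefore $\rho_n\to+\infty$. ∎

## Appendix B. Proof of Theorem 3.2

We only use (16), Lemma A.1, the identities above, and the convergence
$$\eta_n:=|w_n|+|v_n|+1/\rho_n\to0.$$
We replace $\rho_n$ by $\max(\rho_n,1)$, which changes finitely many terms. We also replace $\sigma_n$ by the equivalent sequence $1+\sum_{k<n}1/\rho_k$. Set
$$s=\frac{\Delta\sigma}\sigma=\frac1{\rho\sigma},\qquad U=\rho^2A,\qquad\bar\eta_n=\eta_n+\frac1{\sigma_n}\sum_{k<n}\frac{\eta_k}{\rho_k}+\sigma_n^{-1/3}.$$
Then $\bar\eta_n\to0$, and $\sum s_n\sigma_n^{-t}<\infty$ for every $t>0$.

**Step 1: the radial motion.** We have $A|p|^2\lesssim|v|^2\sigma$ by (16). Thus (6) and (SL) give
$$M=\sigma\big(aI+O(\bar\eta)\big),\qquad S\asymp\operatorname{diag}(A,\sigma I).\tag{17}$$
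Since $U\lesssim\sigma$, it follows that
$$\epsilon\lesssim\frac1A\Big(\frac1{\rho^3A}+\frac1{\rho\sigma}\Big)\lesssim\frac\rho{U^2}.$$
Also, $|p^TM^{-1}y|\lesssim|v|/\sigma$. From (9), (13) and Lemma A.1, we deduce that
$$\mathbb E_n\Delta\rho=\frac\kappa{2U}(1+O(\eta)),\qquad\mathbb E_n(\Delta\rho)^2\lesssim\frac\rho{U^2},$$
$$\mathbb E_n\Delta A=\frac{b\kappa}{\rho^3}(1+O(\eta)),\qquad\mathbb E_n(\Delta A)^2\lesssim\rho^{-5}.$$
Consequently, $\mathbb E_n\Delta U=\kappa(1+b)(1+O(\eta))/\rho$ and $\mathbb E_n(\Delta U)^2\lesssim1/\rho$. By (SL),
$$U=\kappa(1+b)\,\sigma\,(1+O(\bar\eta)).\tag{18}$$
Substituting this into the estimates for $\Delta\rho$ gives
$$\mathbb E_n\Delta\log\rho=\frac{\Delta\log\sigma}{2+2b}+O(s\bar\eta),\qquad\mathbb E_n(\Delta\log\rho)^2\lesssim\frac s\sigma.\tag{19}$$
The martingale part converges, so $\rho=\sigma^{1/(2+2b)+o(1)}$.

**Step 2: the transverse motion.** With $\varpi$ as in (3), let
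$$\hat Z=Z-T\varpi,\qquad\hat p=p+\varpi,\qquad\hat v=\frac{\kappa\hat p}{2\rho},\qquad z=(w,\hat v).$$
Then $\eta\asymp|z|+1/\rho$ and $Z+Tp=\hat Z+T\hat p$.

We expand in $w$ to first order. Using both parts of (3), together with $2\int_0^\infty r'=-1$ and $2\int_0^\infty tc'(t)dt=-a$, we obtain
$$
\begin{aligned}
\rho\,\mathbb E[r\hat Z]&=-w+O(\eta|w|+\rho^{-2}),\\
\rho^2\,\mathbb E[cT\hat Z]&=-aw+O(\eta|w|+\rho^{-2}).
\end{aligned}\tag{20}
$$
By (4) and (12), the exact increments are
$$\Delta w=\frac{rM^{-1}(\hat Z+T\hat p)}{1+cX^TS^{-1}X},\qquad\Delta\hat v=-\frac{\kappa\,cT(\hat Z+T\hat p)}{2\rho_{n+1}A_{n+1}}-\hat v\,\frac{\Delta\rho}{\rho_{n+1}}.$$
We have $c\le r\lesssim e^{-\rho T}$. By (17) and (18), the quantities $cX^TS^{-1}X$, $\Delta A/A$ and $\Delta\rho/\rho$ are all $O(e^{-\rho T/2}/\sigma)$. Hence, uniformly in $X$,
$$\sigma\,\Delta z=\Big(\frac{r(\rho T)}aZ,\;-\frac{\rho T\,c(\rho T)}{2+2b}Z\Big)+o(1)\,e^{-\rho T/2}.\tag{21}$$

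Replacing the three denominators in the exact increments by $1$, $2\rho A$ and $\rho$ changes their means by $O(s/\sigma)$. Since $1/\sigma\lesssim\rho^{-2}$, Step 1 and (20) yield
$$\mathbb E_n\Delta z=s\big(-\mathsf Az+O(\bar\eta|z|+\rho^{-2})\big),\qquad\mathbb E_n|\Delta z|^2\lesssim s/\sigma,\tag{22}$$
where the following matrix acts on the two blocks of $z$:
$$\mathsf A=\begin{pmatrix}\dfrac1a&-\dfrac1a\\[2mm]-\dfrac a{2+2b}&\dfrac{1+2b}{2+2b}\end{pmatrix}.$$
Its eigenvalues are the roots of (2) divided by $2+2b$. They satisfy
$$0<\lambda_-=\frac\mu{2+2b}<\frac12<\lambda_+.$$
Let $z^-,z^+\in\mathbb R^{d-1}$ be the corresponding coordinates of $z$.

**Step 3: polynomial decay.** Suppose that an adapted sequence $(x_n)$ satisfies
$$\mathbb E_n\Delta x=s\big(-\Lambda x+o(|x|)+O(\sigma^{-t})\big),\qquad\mathbb E_n|\Delta x|^2\lesssim s/\sigma,$$
where $\Lambda$ is diagonal and $\Lambda\ge\lambda I$. Then
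$$x=O(\sigma^{-t'})\quad\text{for all }0<t'<\min(\lambda,t,1/2).\tag{23}$$
Indeed, Young's inequality gives, for large $n$,
$$\mathbb E_n\Delta(\sigma^{2t'}|x|^2)\le O\big(s\,\sigma^{2t'}(\sigma^{-2t}+\sigma^{-1})\big),$$
and (RS) applies.

As $b\le1$, we have $\rho^{-2}\le\sigma^{-1/2+o(1)}$. Applying (23) to $(z^-,z^+)$ shows that $z=O(\sigma^{-t})$ for every $t<\lambda_-$. Hence $\bar\eta=O(\sigma^{-c_1})$ for some $c_1>0$.

The errors in (19) are now summable, so $\rho\,\sigma^{-1/(2+2b)}$ has a finite positive limit. Since $n=\sum_{k<n}\rho_k\Delta\sigma_k$, the ratios $\sigma_n/n^{1-\gamma}$ and $\rho_n/n^\gamma$ have finite positive limits too. We conclude by noting that $\|\widehat\theta_n\|\sim f_0\rho_n$ and $G(h_n)\sim\pi^2/(6\rho_n)$. ∎

## Appendix C. Proof of Theorem 3.3

**Step 1: existence of the limit.** Let
$$W_n=\sigma_n^{\lambda_-}z_n^-,\qquad \Xi_{n+1}=\Delta W_n-\mathbb E_n\Delta W_n.$$
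We now know that $\rho^{-2}\lesssim\sigma^{-1/2}$. Thus (22) gives
$$|\mathbb E_n\Delta W_n|\lesssim s\,\sigma^{\lambda_-}\big(\sigma^{-c_1}|z|+\sigma^{-1/2}\big),\qquad\mathbb E_n|\Xi_{n+1}|^2\lesssim s\,\sigma^{2\lambda_--1}.\tag{24}$$
Both bounds are summable, so $W_n$ converges to a finite limit $W_\infty$.

By (23), $z^+=o(\sigma^{-\lambda_-})$. No eigenvector of $\mathsf A$ has a zero first entry. Therefore $\sigma_n^{\lambda_-}w_n$ converges to a fixed nonzero multiple of $W_\infty$.

**Step 2: the limit does not vanish.** The argument is in the spirit of results on the avoidance of unstable points [13].

We first work on the event $\{W_\infty=0\}$, where $W_n=-\sum_{k\ge n}\Delta W_k$. Suppose that $z=O(\sigma^{-t})$ for some $t\in[\lambda_-,1/2)$, which is true for $t=\lambda_-$. Let $t<t'<\min(t+c_1,1/2)$.

By (24), the tail of the drift series is $O(\sigma_n^{\lambda_--t'})$. The same holds for the martingale tail, by Abel summation, because $\sum\sigma_k^{t'-\lambda_-}\Xi_{k+1}$ converges. Thus $z^-=O(\sigma^{-t'})$, and $z^+=O(\sigma^{-t'})$ by (23).

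After finitely many repetitions, we have $\sigma^{-c_1}|z|=O(\sigma^{-1/2})$. Denoting first coordinates by a superscript, we deduce from (24) that on $\{W_\infty=0\}$,
$$\sup_n\big|\sigma_n^{1/2-\lambda_-}W_n^{(1)}+\mathcal T_n\big|<\infty,\qquad\text{where}\quad\mathcal T_n=\sigma_n^{1/2-\lambda_-}\sum_{k\ge n}\Xi^{(1)}_{k+1}.\tag{25}$$

Next, write $z^-=\ell_1w+\ell_2\hat v$. By (21), $|\Xi_{n+1}|\lesssim\sigma^{\lambda_--1}$ uniformly in the new observation, and
$$\mathbb E_n\big(\Xi_{n+1}^{(1)}\big)^2\sim\varsigma^2s\,\sigma^{2\lambda_--1},\qquad\varsigma^2=2\int_0^\infty\Big(\frac{\ell_1r(t)}a-\frac{\ell_2\,t\,c(t)}{2+2b}\Big)^2dt.$$
We have $\varsigma^2>0$, since $r(t)$ and $tc(t)$ are linearly independent.

The martingale array defining $\mathcal T_n$ therefore satisfies the conditional Lindeberg condition, and its conditional variances add up to $\varsigma^2/(1-2\lambda_-)$ in the limit. Both properties hold almost surely. They persist under $\mathbb P(\,\cdot\mid E_n)$ whenever $E_n$ depends on the first $n$ observations and $\inf\mathbb P(E_n)>0$. Under these measures, the martingale central limit theorem [14, Corollary 3.1] gives
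$$\mathcal T_n\overset{\mathcal L}{\longrightarrow}\mathcal N\Big(0,\frac{\varsigma^2}{1-2\lambda_-}\Big).\tag{26}$$

Suppose now that $\mathbb P(W_\infty=0)>0$. For some constant $K$, the event $E$ that the supremum in (25) is at most $K$ has positive probability. Choose events $E_n'$, depending on the first $n$ observations, with $\mathbb P(E_n'\triangle E)\to0$.

Along a subsequence, and up to a change of sign, the event $E_n=E_n'\cap\{W_n^{(1)}\ge0\}$ has probability at least $\mathbb P(E)/3$. On $E\cap E_n$, we have $\mathcal T_n\le K$. Hence $\mathbb P(\mathcal T_n\le K\mid E_n)\to1$, which contradicts (26). Therefore $W_\infty\ne0$ almost surely.

**Step 3: the classification error.** Since $(1-\gamma)\lambda_-=\gamma\mu$, the sequence $n^{\gamma\mu}w_n$ has a finite nonzero limit. The map $w\mapsto(I_d-uu^T)B^Tw$ is injective, which proves the first assertion.

For large $n$, (3) gives
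$$\mathcal E(h)=\int_0^{D|w|/\rho}\bar\nu_t\big(\{z:w^Tz\le-\rho t\}\big)\,dt=\frac{\mathbb E|w^T\xi|}\rho+O\Big(\frac{|w|^2}{\rho^2}\Big).$$
As $w\mapsto\mathbb E|w^T\xi|$ is a norm, $n^{\gamma(1+\mu)}\mathcal E(h_n)$ has a finite positive limit $L$. Finally, the number of mistakes has compensator $\sum_{k<n}\mathcal E(h_k)$, and $\chi<1$. The last assertion follows from (SL). ∎
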